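# A MEAN VALUE CHARACTERIZATION OF PROJECTIONS ONTO CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a uniformly convex and uniformly smooth real Banach space. Call $F\colon X\to X$ a mean value mapping if every segment $[x,y]$ contains a point $z$ for which $z-F(z)$ is Birkhoff orthogonal to $F(x)-F(y)$. We prove that the continuous mean value mappings are precisely the metric projections onto closed convex sets if and only if $X$ is finite dimensional. In finite dimensions nothing is assumed about idempotency, differentiability, or the image set, and an infinitesimal form of the condition is enough. If $X$ is separable and infinite dimensional, then every closed set is the fixed point set of a continuous mean value mapping. Every infinite dimensional Hilbert space admits a continuous mean value retraction onto a nonconvex set.

2020 *Mathematics Subject Classification.* Primary 41A65; Secondary 46B20, 52A21, 54F45.
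*Key words and phrases.* Metric projection, closed convex set, mean value property, topological dimension.

## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space. If every $x\in X$ has exactly one nearest point $P(x)$ in a set $C$, then $C$ is called a *Chebyshev set*, and $P$ is the *metric projection* onto $C$. By the theorem of Bunt and Motzkin, the Chebyshev sets of a Euclidean space are its nonempty closed convex sets. In any Hilbert space, a Chebyshev set with a continuous metric projection is convex [2]. A recent preprint of Bardamov and Skvortsov [4] constructs nonconvex Chebyshev sets in all infinite dimensional Hilbert spaces. See [7, Ch. 12] and [13] for the earlier history.

We are concerned with recognizing a metric projection from properties of the mapping itself, when no set is given in advance. We write $[x,y]$ for the segment joining $x$ and $y$. We write $x\perp y$ if $\|x+ty\|\ge\|x\|$ for all real $t$. This is *Birkhoff orthogonality*, and in a Hilbert space it means that $\langle x,y\rangle=0$. A *retraction* is a continuous idempotent mapping.

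We first recall two known characterizations. Ingram and Marsh [12] described the projections onto convex cones by algebraic conditions. Domokos, Ingram, and Marsh did the same for convex sets, and their result for continuous mappings is the following.

**Theorem 1.1.** [8, Theorem 4.4] *A continuous mapping $F$ of a Hilbert space $X$ into itself, with image $C$, is the metric projection onto a closed convex set exactly when it has these three properties.*

(F1) *$F\circ F=F$.*

(F2′) *$F$ maps $[x,y]$ into the convex hull of $\{x,F(x),y\}$ whenever $x\notin C$, $y$ is a boundary point of $C$, $[x,y]\cap C=\{y\}$, and $\langle x-F(x),y-F(x)\rangle>0$.*

(F4) *Every segment $[x,y]$ contains a point $z$ such that $z-F(z)\perp F(x)-F(y)$.*

The second characterization is by a differential equation. It is a variant of a theorem of Zarantonello [16, Theorem 4.1], who assumed Lipschitz continuity in place of monotonicity.

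**Theorem 1.2.** [5, Theorem 3.2] *A mapping $F$ of a Hilbert space into itself is the metric projection onto a closed convex set exactly when $F$ is monotone and $x\mapsto\frac12\|x-F(x)\|^2$ is Gâteaux differentiable with gradient $x-F(x)$.*

Property (F4) makes sense in every Banach space, and we call a mapping with this property a *mean value mapping*. Our aim is to decide when a continuous mean value mapping must be a metric projection, with none of the other hypotheses of Theorems 1.1 and 1.2. For uniformly convex and uniformly smooth spaces, which include the Hilbert spaces and the $L^p$ spaces with $1<p<\infty$, the answer depends only on the dimension.

In Sections 3 and 4, we show that on a finite dimensional, smooth, strictly convex space, every continuous mean value mapping is the metric projection onto a closed convex set (Theorem 4.1). So in Euclidean spaces both (F1) and (F2′) can be deleted from Theorem 1.1. This is contrary to [8, Example 5.3], where a certain retraction of the plane is asserted to satisfy (F4). We show in Section 6 that it does not. Since $F$ is only continuous, we cannot differentiate it or integrate along its image curves. The proof uses topological dimension and degree instead.

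In Section 5, we show that the characterization fails in every infinite dimensional uniformly convex and uniformly smooth space (Theorem 5.2). If such a space is separable, then $\|x-F(x)\|$ can be any prescribed nonnegative Lipschitz function (Theorem 5.1). In infinite dimensional Hilbert spaces, the characterization fails even for retractions, whose images need not be convex (Theorem 5.3). Section 6 contains examples concerning the remaining hypotheses.

## 2. Preliminaries

In Sections 2 through 5, the space $X$ is uniformly convex and uniformly smooth. In finite dimensions this just means strictly convex and smooth. Let $S$ and $S^*$ be the unit spheres of $X$ and $X^*$. For $x\ne0$, let $J(x)$ be the unique element of $S^*$ with $J(x)(x)=\|x\|$.

We use the following standard facts (see [6]). The space $X$ is reflexive, and $X^*$ is uniformly convex and uniformly smooth. The functional $J(x)$ is the derivative of the norm at $x$, and $x\perp y$ if and only if $J(x)(y)=0$. The restriction $J\colon S\to S^*$ is a homeomorphism, whose inverse we denote by $u$. Every nonempty closed convex set is a Chebyshev set with a continuous metric projection.

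Our first observation is immediate from the intermediate value theorem.

**Observation 2.1.** *Let $F\colon X\to X$ be continuous. If $[x,y]$ contains a fixed point of $F$, then (F4) holds for this segment. Otherwise, (F4) holds for this segment if and only if*
$$z\mapsto J(z-F(z))\big(F(y)-F(x)\big)$$
*takes both a nonnegative and a nonpositive value on $[x,y]$.*

For Hilbert spaces, the next observation is [8, Theorem 3.2], and the proof is the same.

**Observation 2.2.** *The metric projection $P$ onto a nonempty closed convex set $C$ is a mean value mapping.*

*Proof.* Let $x\notin C$ and $c\in C$. On $[0,1]$, the function $t\mapsto\|x-P(x)-t(c-P(x))\|$ is smallest at $0$. So $J(x-P(x))(c-P(x))\le0$. Hence, if $[x,y]$ misses $C$, the function in Observation 2.1 is nonpositive at $x$ and nonnegative at $y$. □

We will also use an infinitesimal form of (F4).

(F4′) If $F(x)\ne x$ and $\varepsilon>0$, then for all $y$ in some neighborhood of $x$,
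$$\big|J(x-F(x))\big(F(y)-F(x)\big)\big|\le\varepsilon\,\|F(y)-F(x)\|.$$

This says that small increments of $F$ at $x$ are nearly orthogonal to $x-F(x)$. It does not compare $\|F(y)-F(x)\|$ with $\|y-x\|$, and it requires no uniformity in $x$.

**Observation 2.3.** *A continuous mean value mapping satisfies (F4′).*

*Proof.* Choose a ball about $x$ that contains no fixed point and on which $\|J(z-F(z))-J(x-F(x))\|\le\varepsilon$. For $y$ in this ball, apply (F4) to $[x,y]$. □

Finally, we need three results on the covering dimension of separable metric spaces. As usual, $\dim\emptyset=-1$.

(D1) [11, Ch. III] If a set is covered by countably many compact sets of dimension at most $k$, then it has dimension at most $k$.

(D2) (Vaĭnšteĭn; see [10, §4.3]) Let $\pi\colon\Sigma\to Y$ be a continuous surjection of compact metric spaces, and let $k\ge0$. If
$$\dim\{p\in Y\mid \dim\pi^{-1}(p)\ge i\}\le k-i\qquad\text{for } i=0,1,\dots,k+1,$$
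then $\dim\Sigma\le k$.

(D3) [11, Theorem VI 1] If $\Sigma$ is a compact metric space with $\dim\Sigma<n$, then every continuous mapping $\Sigma\to\mathbb R^n$ is a uniform limit of continuous mappings that omit the value $0$.

## 3. Properties of mean value mappings in finite dimensions

In this section, $X$ has finite dimension $n$, and $F\colon X\to X$ is continuous and satisfies (F4′). On the open set $U=\{x\mid F(x)\ne x\}$, define
$$\nu(x)=\frac{x-F(x)}{\|x-F(x)\|},\qquad \Phi(x)=(F(x),\nu(x))\in X\times S.$$
We think of $\Phi(x)$ as the ray from $F(x)$ through $x$. We show first that these rays form a family of dimension at most $n-1$, and then that $F$ is constant on each of them.

The covering argument in the next proof is modeled on the classical estimate for the singular points of a convex body [1].

**Theorem 3.1.** *If $K\subset U$ is compact, then $\dim\Phi(K)\le n-1$.*

*Proof.* For $p\in F(K)$, let $r(p)$ be the dimension of the linear span of
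$$\{J(\nu(x))\mid x\in K,\ F(x)=p\}.$$
Let $Y_m=\{p\in F(K)\mid r(p)\ge m\}$. We claim that
$$\dim Y_m\le n-m\qquad\text{for } 1\le m\le n+1. \tag{1}$$
Since $Y_{n+1}=\emptyset$, assume that $m\le n$. Fix a countable base for $X$ and a countable dense subset of $X^*$.

For each $p\in Y_m$ we make the following choices. Take $x_1,\dots,x_m\in K$ with $F(x_i)=p$ such that the functionals $g_i=J(\nu(x_i))$ are linearly independent. Completing them to a basis of $X^*$ and rescaling, we find a linear mapping $L\colon X\to\mathbb R^{n-m}$ and a number $A>0$ with
$$2\|h\|\le A\max_i|g_i(h)|+|Lh|\qquad\text{for all }h\in X. \tag{2}$$
Take a rational $\varepsilon$ with $0<\varepsilon<1/(2A)$. Take $f_i$ in the dense set with $\|f_i-g_i\|\le\varepsilon/2$. Take a basic neighborhood $B_i$ of $x_i$ on which the inequality of (F4′) at $x_i$ holds with $\varepsilon/2$. Then
$$|f_i(q-p)|\le\varepsilon\|q-p\|\qquad\text{for all } q\in F(B_i). \tag{3}$$
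Call $(\varepsilon,f_1,\dots,f_m,B_1,\dots,B_m)$ the *label* of $p$. There are only countably many labels.

Let $Z$ be a nonempty set consisting of all points with a given label, and let $g_i$, $L$, and $A$ be the data chosen for one fixed point of $Z$. Every point of $Z$ belongs to every $F(B_i)$. So (3) holds for all $p,q\in Z$, and hence $|g_i(q-p)|\le2\varepsilon\|q-p\|$. By (2),
$$\|q-p\|\le|L(q-p)|\qquad\text{for all }p,q\in Z.$$
This inequality extends to the compact set $\overline Z$, which therefore embeds in $\mathbb R^{n-m}$. Now (1) follows from (D1).

Let $\pi\colon\Phi(K)\to F(K)$ be the projection on the first coordinate. Through $J$, the fiber $\pi^{-1}(p)$ embeds in the unit sphere of a space of dimension $r(p)$. So if $\dim\pi^{-1}(p)\ge i$, then $p\in Y_{i+1}$. By (1), we may apply (D2) with $k=n-1$. □

**Theorem 3.2.** *If $x\in U$, then $F(F(x)+t\nu(x))=F(x)$ for all $t\ge0$. In particular, $F$ is idempotent.*

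*Proof.* We first prove a local statement.

(A) If $x_0\in U$, then $F(x_0+s\nu(x_0))=F(x_0)$ for all sufficiently small $|s|$.

After conjugating $F$ by a translation, we may assume that $x_0=0$. Put $\nu_0=\nu(0)$, $f=J(\nu_0)$, and $H=\ker f$. Choose $r>0$ so small that, with $D=\{h\in H\mid\|h\|\le r\}$, the cylinder $D+[-r,r]\nu_0$ lies in $U$, and $f(\nu(x))\ge\frac12$ on it. For $(p,\nu)\in X\times S$ with $f(\nu)\ge\frac12$, let
$$\ell(p,\nu)=p-\frac{f(p)}{f(\nu)}\,\nu.$$
This is the point where the line $p+\mathbb R\nu$ meets $H$. A point $x$ of the cylinder lies on the line determined by $\Phi(x)$, so $\ell(\Phi(x))=x-f(x)\nu(x)/f(\nu(x))$. It follows that
$$\|\ell(\Phi(h+t\nu_0))-h\|\le3|t|\qquad\text{for } h\in D,\ |t|\le r. \tag{4}$$

Fix $s$ with $0<|s|<r/3$, and consider the compact sets
$$\Sigma=\{\Phi(h+ts\nu_0)\mid h\in D,\ 0\le t\le1\},\qquad \Sigma_1=\Phi(D+s\nu_0).$$
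Suppose that $\Phi(0)\notin\Sigma_1$. Then there is a continuous $g\colon\Sigma\to\mathbb R$ with $g(\Phi(0))=-1$ and $g=1$ on $\Sigma_1$. Let $\Theta=(\ell,g)\colon\Sigma\to H\times\mathbb R$, and define
$$\Psi\colon D\times[0,1]\to H\times\mathbb R,\qquad \Psi(h,t)=\Theta(\Phi(h+ts\nu_0)).$$
The linear homotopy from $\Psi$ to $(h,t)\mapsto(h,2t-1)$ has no zero on the boundary of $D\times[0,1]$, for the following reasons.

- If $\|h\|=r$, then by (4) its first coordinate is within $3|s|<r$ of $h$.
- If $t=1$, then its second coordinate is $1$.
- If $t=0$, then its first coordinate is $h$. If also $h=0$, then its second coordinate is $-1$.

So $\Psi$ has Brouwer degree $1$ at $0$, and every continuous mapping uniformly close enough to $\Psi$ has a zero. Consequently, every continuous mapping on $\Sigma$ uniformly close enough to $\Theta$ has a zero. But $H\times\mathbb R$ has dimension $n$, while $\dim\Sigma\le n-1$ by Theorem 3.1. This contradicts (D3).

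Hence $\Phi(x)=\Phi(0)$ for some $x\in D+s\nu_0$. This point lies on the line $F(0)+\mathbb R\nu_0=\mathbb R\nu_0$, and $f(x)=s$. So $x=s\nu_0$, which proves (A).

Now let $x\in U$ and $\Phi(x)=(p,\nu)$. The set $T=\{t>0\mid F(p+t\nu)=p\}$ is nonempty and closed in $(0,\infty)$. If $t\in T$, then $p+t\nu\in U$ and $\Phi(p+t\nu)=(p,\nu)$. So $T$ is open by (A), and therefore $T=(0,\infty)$. Letting $t\to0$ gives $F(p)=p$. □

## 4. Characterizations in finite dimensions

It remains to show that each nearest point of the image arises from one of the rays in Theorem 3.2.

**Theorem 4.1.** *Let $X$ be a finite dimensional, smooth, strictly convex normed space, and let $F\colon X\to X$ be continuous. The following are equivalent.*

*(i) $F(X)$ is closed and convex, and $F$ is the metric projection onto it.*

*(ii) $F$ satisfies (F4).*

*(iii) $F$ satisfies (F4′).*

*Proof.* Observations 2.2 and 2.3 give (i) ⇒ (ii) ⇒ (iii). Assume (iii). By Theorem 3.2, the image $C=F(X)$ is the fixed point set of $F$, so it is closed.

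Let $a\notin C$, and let $p$ be any point of $C$ nearest to $a$. We show that $p=F(a)$. Put $v=(a-p)/\|a-p\|$, and take numbers $0<t_k\le\|a-p\|$ with $t_k\to0$. The point $p+t_kv$ has distance $t_k$ from $C$. So, with $(q_k,\nu_k)=\Phi(p+t_kv)$, we can write
$$p+t_kv=q_k+d_k\nu_k,\qquad d_k\ge t_k. \tag{5}$$
By continuity, $q_k\to F(p)=p$. Passing to a subsequence, we may assume that $\nu_k\to\nu\in S$.

By Theorem 3.2, $F(q_k+\nu_k)=q_k$, and hence $F(p+\nu)=p$. We apply (F4′) at the point $p+\nu$, along the sequence $q_k+\nu_k$. Since $\|q_k-p\|\le2d_k$ by (5), we get
$$\frac{J(\nu)(q_k-p)}{d_k}\to0.$$
Applying $J(\nu)$ to (5) and dividing by $d_k$ now gives
$$\frac{t_k}{d_k}\,J(\nu)(v)=\frac{J(\nu)(q_k-p)}{d_k}+J(\nu)(\nu_k)\to1.$$
Here $0<t_k/d_k\le1$ and $J(\nu)(v)\le1$. So $J(\nu)(v)=1$, and $v=\nu$ by strict convexity. Thus $a$ lies on the ray from $p$ through $p+\nu$, and $F(a)=p$ by Theorem 3.2. Since $C$ is closed and $X$ is finite dimensional, nearest points exist. We have shown that $C$ is a Chebyshev set and that $F$ is its metric projection.

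Convexity follows by the classical argument for suns in smooth spaces (compare [13] and [7, Ch. 12]). Let $x\notin C$, $\Phi(x)=(p,\nu)$, and $c\in C$. For every $t>0$, the point $p$ is nearest to $p+t\nu$, so $\|\nu-(c-p)/t\|\ge1$. Letting $t\to\infty$ and differentiating the norm at $\nu$, we get
$$J(\nu)(c-p)\le0<J(\nu)(x-p).$$
So $C$ is an intersection of closed half-spaces, or is all of $X$. □

It is enough for the image to be finite dimensional.

**Corollary 4.1.** *Let $X$ be uniformly convex and uniformly smooth. If $F\colon X\to X$ is a continuous mean value mapping whose image lies in a finite dimensional subspace $E$, then $F$ is the metric projection onto a closed convex set.*

*Proof.* For $x\in X$, apply Theorem 4.1 to the restriction of $F$ to $E+\mathbb Rx$. The restriction is the metric projection onto its fixed point set. This set lies in $E$, so it does not depend on $x$. □

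## 5. Mean value mappings in infinite dimensions

We now construct mean value mappings of the form $F(x)=x+\beta(x)u(w(x))$, where $w$ takes values in $S^*$. Two mechanisms are involved. On short segments, $w$ moves so much faster than $x$ that the function in Observation 2.1 has opposite signs at the endpoints. On the other segments, $w$ oscillates in such a way that every vector is annihilated by some $w(z)$. The first mechanism draws on Whitney's example [15] and on Assouad's construction of embeddings scale by scale [3]. The second uses a familiar nested interval argument for lacunary series.

Let $\delta$ be the modulus of convexity of $X$,
$$\delta(\varepsilon)=\inf\{1-\tfrac12\|a+b\| \mid \|a\|\le1,\ \|b\|\le1,\ \|a-b\|\ge\varepsilon\},$$
and let $\delta^*$ be that of $X^*$. Both are nondecreasing, at most $1$, and positive on $(0,2]$. For $f,g\in S^*$ we have $\|f+g\|\ge f(u(g))+1$, and hence
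$$1-f(u(g))\ge2\delta^*(\|f-g\|). \tag{6}$$

Through the end of the proof of Theorem 5.1, the space $X$ is separable and infinite dimensional, and $a_1,a_2,\dots$ is a dense sequence in $X$. We regard $\mathbb C^m$ as a real Euclidean space with norm $|\cdot|$.

**Lemma 5.1.** *There are real linear mappings $T_{j,m}\colon\mathbb C^m\to X^*$, for $j,m\ge1$, with the following properties.*

*(a) $\|T_{j,m}\zeta\|\le2|\zeta|$.*

*(b) $\big\|\sum_{j,m}T_{j,m}\zeta_{j,m}\big\|\ge\frac14\sup_{j,m}|\zeta_{j,m}|$ whenever $\sum_{j,m}|\zeta_{j,m}|<\infty$.*

*(c) Each functional $T_{j,m}\zeta$ vanishes at $a_1,\dots,a_m$.*

*Proof.* By Dvoretzky's theorem [9], for every $m$ and every infinite dimensional Banach space there is a real linear mapping $T$ of $\mathbb C^m$ into that space with $|\zeta|\le\|T\zeta\|\le2|\zeta|$. We combine this with Mazur's construction of basic sequences.

Arrange the pairs $(j,m)$ in a sequence. At the $k$th step, choose such a mapping $T_{j,m}$ whose range $G_k$ annihilates $a_1,\dots,a_m$ and the finite sets $A_1,\dots,A_{k-1}$ chosen earlier. Then choose a finite set $A_k\subset S$ with $\max_{a\in A_k}|f(a)|\ge\frac12\|f\|$ for all $f\in G_1+\dots+G_k$. In a convergent series $\sum g_k$ with $g_k\in G_k$, each partial sum then has at most twice the norm of the whole sum. So each term has at most four times that norm, which gives (b). □

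**Lemma 5.2.** *Let $\lambda_1>0$ and $\lambda_{k+1}\ge3\lambda_k$, and let $\alpha_k\in\mathbb R$. Every closed interval of length at least $3\pi/\lambda_1$ contains a number $\theta$ with $\cos(\lambda_k\theta-\alpha_k)\ge0$ for all $k$.*

*Proof.* A closed interval of length at least $3\pi/\lambda_k$ contains a closed interval of length $\pi/\lambda_k\ge3\pi/\lambda_{k+1}$ on which the $k$th cosine is nonnegative. Intersect the resulting nested intervals. □

**Lemma 5.3.** *Let $U\subset X$ be nonempty and open, and let $\rho$ be a $1$-Lipschitz function on $U$ with $0<\rho(x)\le1/(1+\|x\|)$. There is a continuous $w\colon U\to S^*$ such that $w(x)(a_k)=0$ whenever $k\le1/\rho(x)$, and such that each segment $[x,y]\subset U$ satisfies at least one of the following.*

*(S) $\|x-y\|\le\rho(x)\,\delta^*(\|w(x)-w(y)\|)$.*

*(L) For every $h\in X$, there is $z\in[x,y]$ with $w(z)(h)=0$.*

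*Proof.* For $j\ge0$, let $\gamma_j=\min\{2^{-j-1},\delta^*(2^{-j-5})\}$. These numbers are positive and nonincreasing, and they tend to $0$.

*The amplitudes.* Fix $j\ge1$. Since $X$ is separable, we can cover $U$ by open sets $O_{j,1},O_{j,2},\ldots\subset U$ so small that
$$\|x-y\|<\gamma_j\rho(x)\qquad\text{whenever }x,y\in O_{j,k}. \tag{7}$$
Let $b_{j,k}\colon U\to[0,1]$ be continuous, and positive exactly on $O_{j,k}$. Let $k_j(x)$ be the least $k$ with $x\in O_{j,k}$. The function $k_j$ is locally bounded. So a partition of unity gives a continuous function $\mu_j\ge1+\max\{k_j,2/\rho\}$ on $U$. For $m\ge1$, put
$$\chi_{j,m}=\max\{0,\,1-|\mu_j-m|\}.$$
For fixed $j$, these functions form a locally finite partition of unity, and at each point one of them is at least $\frac12$. Moreover,
$$\chi_{j,m}(x)>0\quad\text{implies}\quad m\ge k_j(x)\ \text{ and }\ m\ge2/\rho(x). \tag{8}$$
For $1\le k\le m$, define
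$$\varphi_{j,m,k}=\frac{\chi_{j,m}\,b_{j,k}}{(b_{j,1}^2+\dots+b_{j,m}^2)^{1/2}}$$
where $\chi_{j,m}>0$, and let it be $0$ elsewhere. The denominator is positive by (8). Since $0\le\varphi_{j,m,k}\le\chi_{j,m}$, this function is continuous on $U$.

*The phases.* Let
$$\eta_m=\frac{\gamma_0}{2m}\,\delta\Big(\frac{\gamma_0}{m^2}\Big).$$
Choose pairwise distinct numbers $\lambda_{j,m,k}\in\{3,9,27,\dots\}$ with $\lambda_{j,m,k}\ge3\pi/\eta_m$. Define
$$\zeta_{j,m}(x)=\Big(\varphi_{j,m,k}(x)\,e^{\,i\lambda_{j,m,k}\|x\|}\Big)_{k=1}^m,\qquad W(x)=\sum_{j\ge1}2^{-j}\sum_{m\ge1}T_{j,m}\zeta_{j,m}(x).$$
Note that $|\zeta_{j,m}|=\chi_{j,m}$. By Lemma 5.1(a), each inner sum is a continuous mapping of norm at most $2$. So $W$ is continuous and $\|W\|\le2$. By Lemma 5.1(b), $\|W\|\ge\frac1{16}$. Let $w=W/\|W\|$. By (8) and Lemma 5.1(c), we have $w(x)(a_k)=0$ for $k\le1/\rho(x)$.

*Short segments.* If $x=y$, then (S) holds. Suppose that $0<\|x-y\|<\gamma_0\rho(x)$. Choose $j\ge1$ with
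$$\gamma_j\rho(x)\le\|x-y\|<\gamma_{j-1}\rho(x),$$
and choose $m$ with $\chi_{j,m}(x)\ge\frac12$. By (7), the vectors $\zeta_{j,m}(x)$ and $\zeta_{j,m}(y)$ have disjoint supports. So Lemma 5.1(b) gives
$$\|w(x)-w(y)\|\ge\frac{2^{-j}}4\left|\frac{\zeta_{j,m}(x)}{\|W(x)\|}-\frac{\zeta_{j,m}(y)}{\|W(y)\|}\right|\ge2^{-j-4}.$$
Since $\gamma_{j-1}\le\delta^*(2^{-j-4})$, condition (S) holds.

*Long segments.* Suppose that $\|x-y\|\ge l$, where $l=\gamma_0\rho(x)$. Let $y'$ be the point of $[x,y]$ at distance $l$ from $x$. Let $I$ be the closed interval $\{\|z\|\mid z\in[x,y']\}$. Call $(j,m,k)$ *active* if $\varphi_{j,m,k}$ does not vanish identically on $[x,y']$.

Let $(j,m,k)$ be active. Since $\rho\le2\rho(x)$ on $[x,y']$, it follows from (8) that $m\ge1/\rho(x)$. So $l\ge\gamma_0/m$, and the number $M=\max\{\|x\|,\|y'\|\}$ satisfies
$$l/2\le M\le\|x\|+1\le m.$$
The midpoint of $[x,y']$ has norm at most $M(1-\delta(l/M))$. Hence the length of $I$ is at least
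$$M\delta(l/M)\ge\eta_m\ge3\pi/\lambda_{j,m,k}.$$
Thus Lemma 5.2 applies to $I$ and the active frequencies, listed in increasing order.

Let $h\in X$. The function $\zeta\mapsto(T_{j,m}\zeta)(h)$ is real linear. So there are constants $c_{j,m,k}\ge0$ and $\alpha_{j,m,k}$ such that, for $z\in[x,y']$,
$$W(z)(h)=\sum_j2^{-j}\sum_{m,k}c_{j,m,k}\,\varphi_{j,m,k}(z)\cos\big(\lambda_{j,m,k}\|z\|-\alpha_{j,m,k}\big),$$
where only active triples contribute. By Lemma 5.2, there is a point of $[x,y']$ at which every term is nonnegative. Applying this to $-h$ as well, we see that $W(z)(h)$ takes both a nonnegative and a nonpositive value. So it has a zero, and (L) holds. □

In finite dimensions, Theorem 4.1 forces $\|x-F(x)\|$ to be the distance to a convex set. In separable infinite dimensional spaces, this function is nearly arbitrary.

**Theorem 5.1.** *Let $X$ be separable, infinite dimensional, uniformly convex, and uniformly smooth. Let $\beta\colon X\to[0,\infty)$ be continuous, and locally Lipschitz on $U=\{x\mid\beta(x)>0\}$. Then there is a continuous mean value mapping $F\colon X\to X$ with*
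$$\|x-F(x)\|=\beta(x)\qquad\text{for all }x\in X.$$
*In particular, every closed subset of $X$ is the fixed point set of a continuous mean value mapping.*

*Proof.* We may assume that $U\ne\emptyset$. Call $r\in(0,1]$ *admissible* at $x\in U$ if, on the open ball of radius $r$ about $x$, the function $\beta$ is at least $\sqrt r$ and is $r^{-1/2}$-Lipschitz. All small $r$ are admissible. If $r$ is admissible at $x$ and $0<r'\le r-\|x-x'\|$, then $r'$ is admissible at $x'$. So the supremum $R(x)$ of the admissible numbers is positive and $1$-Lipschitz on $U$. Put
$$\rho(x)=\min\Big\{\frac{R(x)}4,\ \frac1{1+\|x\|}\Big\}.$$
Since $2\rho(x)$ is admissible at $x$, whenever $\|x-y\|\le\rho(x)$ we have
$$\|x-y\|+|\beta(x)-\beta(y)|\le\frac{2\|x-y\|}{\sqrt{2\rho(x)}}\le\frac{\beta(x)}{\rho(x)}\,\|x-y\|. \tag{9}$$

Let $w$ be given by Lemma 5.3, and write $u_x=u(w(x))$. Define $F(x)=x+\beta(x)u_x$ on $U$, and $F(x)=x$ elsewhere. Then $\|x-F(x)\|=\beta(x)$, and $F$ is continuous. For $z\in U$, we have $J(z-F(z))=-w(z)$.

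By Observation 2.1, we need only check (F4) on segments $[x,y]\subset U$. If (L) holds, take $h=F(y)-F(x)$. Suppose that (S) holds, and put $\Delta=\delta^*(\|w(x)-w(y)\|)$. We have
$$F(y)-F(x)=\big[(y-x)+(\beta(y)-\beta(x))u_y\big]+\beta(x)(u_y-u_x).$$
Since $\Delta\le1$, conditions (S) and (9) show that the bracket has norm at most $\beta(x)\Delta$. By (6),
$$w(x)(u_y-u_x)\le-2\Delta\qquad\text{and}\qquad w(y)(u_y-u_x)\ge2\Delta.$$
So $w(x)(F(y)-F(x))\le0\le w(y)(F(y)-F(x))$, and Observation 2.1 gives (F4).

For the last assertion, let $\beta$ be the distance to the given closed set, or let $\beta=1$ if the set is empty. □

We record one more property of the construction. Since $\rho(x)\le\min\{1,\operatorname{dist}(x,X\setminus U)\}$,
$$w(x)(a_k)=0\qquad\text{if } k=1\ \text{ or }\ k\operatorname{dist}(x,X\setminus U)\le1. \tag{10}$$

Combining Theorems 4.1 and 5.1 gives our main result.

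**Theorem 5.2.** *Let $X$ be a uniformly convex and uniformly smooth real Banach space. The following are equivalent.*

*(i) $X$ is finite dimensional.*

*(ii) The continuous mean value mappings on $X$ are exactly the metric projections onto nonempty closed convex sets.*

*(iii) Every continuous mean value mapping on $X$ has a fixed point.*

*Proof.* Theorem 4.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

Suppose that $X$ is infinite dimensional. Choose a closed, separable, infinite dimensional subspace $G$ of $X^*$. Let $Y$ be the quotient of $X$ by the annihilator of $G$, with quotient mapping $Q$. By reflexivity, $Y^*=G$. So $Y$ is separable, infinite dimensional, uniformly convex, and uniformly smooth. Let $F_0$ and $w\colon Y\to G\cap S^*$ be the mappings constructed on $Y$ in Theorem 5.1 with $\beta=1$. Define
$$F(x)=x+u(w(Qx)).$$
This mapping is continuous and has no fixed point. For $f\in G\cap S^*$, the vector $Qu(f)$ is the unit vector of $Y$ at which $f$ equals $1$. Hence $Q\circ F=F_0\circ Q$, and
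$$w(Qz)\big(F(y)-F(x)\big)=w(Qz)\big(F_0(Qy)-F_0(Qx)\big).$$
Since $Q$ maps $[x,y]$ onto $[Qx,Qy]$, the right side vanishes for some $z\in[x,y]$. So $F$ satisfies (F4), and (iii) fails. □

The next theorem shows that (F2′) cannot be removed from Theorem 1.1 in any infinite dimensional Hilbert space, even if the image is assumed to be a subspace.

**Theorem 5.3.** *Let $X$ be an infinite dimensional real Hilbert space.*

*(a) There is a mean value retraction of $X$ onto a nonconvex closed set. If $X$ is separable, this set can be taken to be $\{x\mid\|x\|\ge1\}$.*

*(b) There is a mean value retraction of $X$ onto a closed hyperplane through $0$ that differs from the orthogonal projection at every point off the hyperplane.*

*Proof.* If $F_0$ is a mean value retraction on a closed subspace $X_0$, then $(x,y)\mapsto(F_0(x),y)$ is one on $X_0\oplus X_0^\perp$. So we may assume that $X$ is separable. We identify $X^*$ with $X$, so that $u$ is the identity.

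For (a), let $\beta(x)=0$ when $\|x\|\ge1$. When $\|x\|<1$, put
$$\kappa(x)=\inf_{k\ge1}\big\{\|x-a_k\|+k(1-\|x\|)\big\},\qquad \beta(x)=2\kappa(x)+\sqrt{1-\|x\|^2}.$$
Near each point of the open unit ball, $\kappa$ is a minimum of finitely many Lipschitz functions. If $x$ tends to a point $x_0\in S$, then $\limsup\kappa(x)\le\inf_k\|x_0-a_k\|=0$. So $\beta$ satisfies the hypotheses of Theorem 5.1. Let $F$ and $w$ be the mappings constructed there.

Let $\|x\|<1$. If $k(1-\|x\|)\le1$, then $|\langle x,w(x)\rangle|\le\|x-a_k\|$ by (10). For all other $k$, we have $|\langle x,w(x)\rangle|<k(1-\|x\|)$. Hence $|\langle x,w(x)\rangle|\le\kappa(x)$, and
$$\|F(x)\|^2=\|x\|^2+\beta(x)\big(\beta(x)+2\langle x,w(x)\rangle\big)\ge\|x\|^2+\beta(x)\sqrt{1-\|x\|^2}\ge1.$$
So $F$ is a retraction onto $\{x\mid\|x\|\ge1\}$.

For (b), choose the dense sequence so that $\|a_1\|=1$, and let $P$ be the orthogonal projection onto $H=a_1^\perp$. Let $F_1$ be the mapping of Theorem 5.1 for $\beta(x)=|\langle x,a_1\rangle|$, and put $F=P\circ F_1$. Then $F$ is a retraction onto $H$. By (10), $z-F_1(z)\in H$ for all $z$. It follows that $\|F(x)-P(x)\|=\beta(x)$, and that
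$$\langle z-F(z),F(y)-F(x)\rangle=\langle z-F_1(z),F_1(y)-F_1(x)\rangle.$$
So $F$ inherits (F4) from $F_1$. □

## 6. Examples

The first two examples show that continuity, smoothness, and strict convexity are each needed in Theorem 4.1. The third shows that Hölder continuity with exponent $\frac12$ does not restore the theorem in infinite dimensions.

**Example 6.1.** *In every Banach space, there is a discontinuous idempotent mean value mapping that has a closed convex image and is not a metric projection.*

*Proof.* Let $F(x)=x$ if $\|x\|\le1$, and let $F(x)=0$ otherwise. For every segment $[x,y]$, either the segment contains a fixed point or $F(x)=F(y)$. So (F4) holds. □

The statement of [8, Example 5.3] does not mention continuity, so Example 6.1 confirms that statement. However, the mapping used in [8] is continuous, and by Theorem 4.1 it cannot satisfy (F4). The point $z$ produced in the verification there is not shown to lie on $[x,y]$.

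The failure can also be seen directly. Let $\cosh a=\sqrt2$ and $\sinh a=1$. For $s>a$ and $0<t<\pi/2$, that mapping sends $x=(\cosh s\cos t,\ \sinh s\sin t)$ to $F(x)=(\sqrt2\cos t,\ \sin t)$. Then
$$\Big\langle x-F(x),\ \frac{\partial}{\partial t}F(x)\Big\rangle=\big(1-\cosh(s-a)\big)\sin t\cos t\ne0.$$
So (F4′) fails at $x$, and (F4) fails by Observation 2.3.

**Example 6.2.** *If a Banach space is not smooth, then it has a mean value retraction onto a nonconvex set. If it is not strictly convex, then it has a mean value retraction onto a set that is not a Chebyshev set.*

*Proof.* Suppose that $v\in S$, and that $f_1\ne f_2$ in $S^*$ satisfy $f_1(v)=f_2(v)=1$. Let $m=\min\{f_1,f_2\}$, and put $F(x)=x-\max\{m(x),0\}\,v$. This is a retraction onto $C=\{x\mid m(x)\le0\}$. The set $C$ is not convex, because $f_1$ and $f_2$ are linearly independent. If $[x,y]$ misses $C$, then $m(F(x))=m(F(y))=0$. So $f_1$ and $f_2$ are neither both positive nor both negative at $F(x)-F(y)$, and some convex combination of them vanishes there. Hence $v\perp F(x)-F(y)$, and (F4) holds.

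Suppose next that $v$ is the midpoint of a nondegenerate segment in $S$, and take $f\in S^*$ with $f(v)=1$. Then $F(x)=x-f(x)v$ is a mean value retraction onto $\ker f$. For each $v'$ in the segment, $v-v'$ is a point of $\ker f$ nearest to $v$. □

**Example 6.3.** *On $X=\ell^2$, there is a mean value mapping that has no fixed point and is Hölder continuous with exponent $\frac12$ on every bounded set.*

*Proof.* Put $r(x)=\sqrt{1+\|x\|^2}$, $s(x)=\log r(x)$, and $\hat x=(x,1)/r(x)\in X\oplus\mathbb R$. Let
$$d(x,y)=\|\hat x-\hat y\|+|s(x)-s(y)|,\qquad k(x,y)=e^{-2d(x,y)}\cos\big(100\pi(s(x)-s(y))\big).$$
By a theorem of Schoenberg [14], the kernel $e^{-2\|a-b\|}$ is positive definite on any Hilbert space. So $k$ is a product of positive definite kernels, and is itself positive definite. Since $k$ is continuous and $X$ is separable, there is a mapping $w\colon X\to S$ with $\langle w(x),w(y)\rangle=k(x,y)$. The mappings $x\mapsto\hat x$ and $s$ are Lipschitz. So $\|w(x)-w(y)\|^2=2-2k(x,y)$ is at most a constant times $\|x-y\|$. Hence
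$$F(x)=x+30\,r(x)w(x)$$
has the stated regularity, and it has no fixed point.

To check (F4), label the endpoints so that $\sigma=s(y)-s(x)\ge0$, and write $d=d(x,y)$. Then
$$\frac{\|y-x\|}{r(y)}=\|\hat y-e^{-\sigma}\hat x\|\le\min\{2,d\}\le3(1-e^{-d}).$$
Therefore the function $g(z)=\langle w(z),F(y)-F(x)\rangle/(30\,r(y))$ satisfies
$$\big|g(z)-k(z,y)+e^{-\sigma}k(z,x)\big|\le\tfrac1{10}(1-e^{-d}). \tag{11}$$
Since $|k(x,y)|\le e^{-2d}\le e^{-\sigma}e^{-d}$, we get
$$g(y)\ge0\qquad\text{and}\qquad g(x)\le\big(\tfrac1{10}-e^{-\sigma}\big)(1-e^{-d}).$$
If $e^{-\sigma}\ge\frac1{10}$, then Observation 2.1 applies.

Otherwise, choose $z=y+t(x-y)$ in $[x,y]$ with $s(z)=s(y)-\frac1{100}$. Since $r$ is convex,
$$\tfrac{99}{100}\,r(y)\le r(z)\le\big(1-\tfrac9{10}t\big)\,r(y),$$
so $t\le\frac1{90}$. It follows that $\|\hat z-\hat y\|\le2\|z-y\|/r(y)\le\frac2{45}$. Hence $d(z,y)<\frac1{10}$, and $k(z,y)=-e^{-2d(z,y)}<-\frac45$. By (11), $g(z)<-\frac45+\frac1{10}+\frac1{10}<0$, and Observation 2.1 applies again. □
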